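# Weak divergence of resolvent methods for zeroes of accretive operators in a uniformly smooth space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the geometric hypotheses can be relaxed in Maingé's weak convergence theorems for the iteration $x_{n+1}:=\alpha_nT_nx_n+(1-\alpha_n)J^A_{r_n}x_n$. We construct norms on $\ell^2$, arbitrarily close to the usual one, which are uniformly smooth, locally uniformly convex and uniformly convex in every direction, and for which these theorems fail already with $T_n=I$. For all parameters with $\sum(1-\alpha_n)\min\{1,r_n\}=\infty$, some Lipschitz $m$-accretive operator with a unique zero has an orbit that does not converge weakly, and another has an orbit whose weak limit is not a zero. In the opposite direction, for $r_n\to\infty$ and under Maingé's conditions on $(\alpha_n)$ and $(T_n)$, all weak cluster points are zeroes in every uniformly smooth, weakly uniformly convex space. In such spaces the iteration converges weakly if the weights are summable, or if it averages, with weights bounded away from 0 and 1, the resolvents of two $m$-accretive operators with a common zero.

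*MSC:* 47H06; 47H09; 47J25; 46B20

*Keywords:* Accretive operator; Proximal point algorithm; Weak convergence; Demiclosedness; Renorming

## 1. Introduction

Let $A$ be an $m$-accretive operator in a real Banach space $X$, with $A^{-1}(0)\ne\emptyset$ and resolvents $J_r^A:=(I+rA)^{-1}$. Given nonexpansive self-mappings $T_n$ of a closed convex set $E$ containing the domain of $A$, Maingé [15] studied the scheme
$$x_{n+1}:=\alpha_nT_nx_n+(1-\alpha_n)J^A_{r_n}x_n,\qquad x_0\in E. \tag{1.1}$$
Here $r_n>0$, and we allow $\alpha_n\in[0,1)$. His weak convergence results involve two conditions, whose labels we keep:

- **(C2)** the $T_n$ have a common fixed point, or $(T_n)$ is bounded on $E$;
- **(C3)** all the $T_n$ have the same fixed point set $F$, and $F$ meets $A^{-1}(0)$.

The following three statements, in all of which $r_n\to\infty$, may be true or false in a given space.

- **(W1)** If $\sum\alpha_n<\infty$ and (C2) or (C3) holds, then $(x_n)$ converges weakly to a zero of $A$.
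- **(W2)** If $(\alpha_n)\subset[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$ and (C3) holds, then every weak cluster point of $(x_n)$ is a zero of $A$.
- **(W3)** If $(\alpha_n)\subset[\varepsilon,1-\varepsilon]$, $E=X$ and $T_n=J^B_{r_n}$, where $B$ is $m$-accretive and shares a zero with $A$, then $(x_n)$ converges weakly to a common zero.

Theorems 4.1, 4.4 and 4.5 of [15], which build on [8], give (W1) under weak continuity of a duality map and Opial's condition, (W2) under uniform convexity, and (W3) under uniform convexity together with a Fréchet differentiable norm or a weakly continuous duality map. By contrast, when $T_n$ is a fixed contraction and $\alpha_n\to0$, the strong convergence result [15, Theorem 3.6] asks only that $X$ be uniformly smooth. This raises the question whether uniform smoothness also suffices for (W1)–(W3) and, if not, how much convexity has to be added.

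The classical weak convergence theorems rest on Opial's condition [16] or on uniform convexity [5,9,17]. The well-known counterexamples [1,10,12,13], and the recent one in [2], are set in Hilbert space, where only strong convergence fails. Browder's demiclosedness principle [4] is known to fail for some reflexive norms with flat faces. The familiar device is the nonexpansive mapping $(h,t)\mapsto(h,\|h\|)$ on $\ell^2\oplus_\infty\mathbb R$, whose fixed point set is not weakly closed; see [14] for the principle in product spaces. This device is our starting point, but it does not survive strict convexity, which makes fixed point sets convex. We know of no earlier counterexample to (W1)–(W3) in a uniformly smooth, strictly convex space.

In Section 3 we construct a uniformly smooth space, locally uniformly convex and uniformly convex in every direction, in which each of (W1)–(W3) fails for every choice of parameters that it allows. The weak cluster set of an orbit can be any nonempty weakly compact, weakly connected subset of a fixed infinite-dimensional subspace. In Section 4 we prove all three statements in uniformly smooth, weakly uniformly convex spaces. Thus, among uniformly smooth spaces and along the chain
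$$\text{uniformly convex}\ \Rightarrow\ \text{weakly uniformly convex}\ \Rightarrow\ \text{uniformly convex in every direction},$$
the statements extend to the second class and not to the third.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $J$ for the normalized duality map. We use the following notions (see [7]). In (2)–(4), $(a_n)$ and $(b_n)$ are arbitrary sequences of unit vectors with $\|a_n+b_n\|\to2$.

1. $X$ is *uniformly smooth* if $\rho(t)=o(t)$ as $t\to0$, where
$$\rho(t):=\sup\{\tfrac12(\|a+tb\|+\|a-tb\|)-1:\ \|a\|=\|b\|=1\}.$$
Such a space is reflexive, its norm is Fréchet differentiable, and its ultrapowers are uniformly smooth.
2. $X$ is *weakly uniformly convex* if $a_n-b_n\rightharpoonup0$ always holds.
3. $X$ is *uniformly convex in every direction* if $a_n-b_n\to0$ whenever all the $a_n-b_n$ are multiples of one vector.
4. $X$ is *locally uniformly convex* if $a_n-b_n\to0$ whenever $(a_n)$ is constant.

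**Remark 2.1.** Let $T$ be a nonexpansive self-mapping of a closed convex set $E$. For $a\in E$ and $s>0$, the resolvent $R_sa:=J_s^{I-T}a$ is the fixed point in $E$ of the contraction $y\mapsto(a+sTy)/(1+s)$. It follows that $R_s$ is nonexpansive and
$$\|R_sa-a\|\le s\|a-Ta\|,\qquad R_sa-TR_sa=(a-R_sa)/s. \tag{2.1}$$
If $E=X$, then $I-T$ is $m$-accretive. If $T'$ is another such mapping and $\|T-T'\|\le c$ on $E$, then the two resolvents differ by at most $sc$ on $E$.

**Remark 2.2.** Let $X$ be weakly uniformly convex and $(t_n)\subset[\varepsilon,1-\varepsilon]$. If $\limsup\|a_n\|\le d$, $\limsup\|b_n\|\le d$ and $\|t_na_n+(1-t_n)b_n\|\to d$, then $a_n-b_n\rightharpoonup0$. Indeed, the identity
$$t_na_n+(1-t_n)b_n=\varepsilon(a_n+b_n)+(t_n-\varepsilon)a_n+(1-t_n-\varepsilon)b_n$$
forces $\|a_n+b_n\|\to2d$, and for $d>0$ it remains to normalize.

Section 4 also relies on two known results.

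**Lemma 2.1** (Reich [18]). *In Remark 2.1, suppose that $X$ is uniformly smooth and $T$ has a fixed point. Then, for each $a\in E$, $R_sa$ converges strongly as $s\to\infty$.*

**Lemma 2.2** (Brunel and Sucheston; see [3,6]). *A weakly null sequence with norms bounded away from zero has a subsequence $(y_n)$ such that*
$$\nu(a):=\lim_{\substack{n_1\to\infty\\ n_1<n_2<n_3<n_4}}\Big\|\sum_{i=1}^4a_iy_{n_i}\Big\|$$
*exists for all $a\in\mathbb R^4$. The function $\nu$ is a norm, and it does not increase when coordinates of $a$ are replaced by zero.*

## 3. Divergence results

Here we take $T_n=I$, so that (1.1) becomes
$$x_{n+1}:=\alpha_nx_n+(1-\alpha_n)J^A_{r_n}x_n. \tag{3.1}$$
This is the scheme whose weak convergence in uniformly convex spaces was studied in [8]. For $\alpha_n=0$ it is the proximal point algorithm. Our only assumption on the parameters is
$$\textbf{(P)}\qquad \sum\beta_n=\infty,\quad\text{where }\ \beta_n:=(1-\alpha_n)\frac{r_n}{1+r_n}.$$
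Equivalently, $\sum(1-\alpha_n)\min\{1,r_n\}=\infty$.

The plan is to build a norm for which a quadratic, weakly discontinuous embedding of the Hilbert unit ball is almost isometric on distant coordinates. We then embed a Hilbert space orbit whose mapping contracts enough to absorb the distortion.

Let $H:=\ell^2$, with basis $(e_i)_{i\ge1}$ and coordinates $h(i)$. Let $\mathcal S$ be the space of Hilbert–Schmidt operators on $H$, and write $(a\otimes b)h:=\langle b,h\rangle a$. All Hilbert norms are denoted by $|\cdot|$. Set
$$X:=H\oplus\mathcal S\oplus H,\qquad Z:=\{0\}\oplus\{0\}\oplus H,$$
so that $(X,|\cdot|)$ is a copy of $\ell^2$. Define $K$ on $H$ by $Ke_i:=2^{-i}e_i$. Fix a dense sequence $(v_i)$ in the unit ball of $H$ and put
$$q(a,b):=\sum_i a(i)b(i)v_i,\qquad f(h,M):=2q(h,Mh)-\langle Mh,h\rangle q(h,h).$$
The map $q$ is symmetric and bilinear, with $|q(a,b)|\le|a||b|$.

For $\gamma\in(0,1/7]$, choose a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,\gamma]$ and $\psi'=1$ on $[2\gamma,\infty)$. For $x=(h,M,z)$ define
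$$V(x):=\big(\gamma Kh,\ \gamma KMK,\ z-\gamma f(h,M)\big),$$
$$G(x):=|h|^2+\psi(|M|^2)+(1+\gamma|M|^2)\,|V(x)|^2 .$$
The map $V$ is odd and vanishes only at $0$, and $G$ is even. Let $\mathcal B:=\{x:|x|\le2\}$.

**Lemma 3.1.** *Let $\varepsilon>0$. For small enough $\gamma$, the set $\{x\in\mathcal B:G(x)\le1\}$ is the unit ball of a norm $\|\cdot\|$ on $X$ such that:*

(a) *$(1+\varepsilon)^{-1}|x|\le\|x\|\le(1+\varepsilon)|x|$, and $|h|<\|x\|$ for $x=(h,M,z)\neq0$;*

(b) *the norm is $C^\infty$ away from $0$ and uniformly smooth, with $\rho(t)=O(t^2)$;*

(c) *the norm is locally uniformly convex and uniformly convex in every direction.*

**Proof.** The letter $c$ denotes absolute constants. On $\mathcal B$ we have $|V|\le c$ and
$$\big|G(x)-|x|^2\big|\le c\gamma. \tag{3.2}$$
Let dots denote derivatives at $x\in\mathcal B$ along the line with direction $\xi=(\dot h,\dot M,\dot z)$. Since $f$ is a continuous polynomial which is linear in $M$,
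$$|\dot f|\le c(|\dot h|+|\dot M|),\qquad|\ddot V|=\gamma|\ddot f|\le c\gamma|\dot h|(|\dot h|+|\dot M|).$$
Put $b:=|V||\dot M|$. The function $M\mapsto\psi(|M|^2)$ is convex, so
$$\begin{aligned}\ddot G&\ge2|\dot h|^2+2\gamma b^2+8\gamma\langle M,\dot M\rangle\langle V,\dot V\rangle+2(1+\gamma|M|^2)\big(|\dot V|^2+\langle V,\ddot V\rangle\big)\\&\ge(2-c\gamma)|\dot h|^2+2\gamma b^2+2|\dot V|^2-16\gamma b|\dot V|-c\gamma b|\dot h|.\end{aligned}$$
Now $16\gamma b|\dot V|\le|\dot V|^2+64\gamma^2b^2$ and $c\gamma b|\dot h|\le\frac12|\dot h|^2+\frac12c^2\gamma^2b^2$. For small $\gamma$ we obtain
$$G''(x)[\xi,\xi]\ge|\dot h|^2+|\dot V|^2+\gamma|V(x)|^2|\dot M|^2,\qquad x\in\mathcal B. \tag{3.3}$$

Thus $G$ is convex on $\mathcal B$. By (3.2), for small $\gamma$ its sublevel set lies in the interior of $\mathcal B$ and defines a norm satisfying the first part of (a). As $G(0)=0$, the unit sphere is $\{x\in\mathcal B:G(x)=1\}$. On it, $|h|^2\le1-|V(x)|^2<1$, which completes (a).

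Convexity gives $G'(x)x\ge1$ on the unit sphere. By the implicit function theorem applied to $G(x/\|x\|)=1$, the norm is $C^\infty$ away from $0$, and its derivative at a unit vector $x$ is $G'(x)/(G'(x)x)$. Since $G'$ is bounded and Lipschitz on $\mathcal B$, this derivative is Lipschitz on the sphere. This gives (b).

For (c), take unit vectors $a_n,b_n$ with $\|a_n+b_n\|\to2$, and put $\xi_n:=b_n-a_n$. As $G$ is Lipschitz on $\mathcal B$,
$$\frac12\int_0^1\min\{t,1-t\}\,G''(a_n+t\xi_n)[\xi_n,\xi_n]\,dt=1-G\Big(\frac{a_n+b_n}2\Big)\to0. \tag{3.4}$$
For a fixed $\xi\ne0$, the right side of (3.3) is at least $|\dot h|^2+\gamma^2|K\dot MK|^2$, and it equals $|\dot z|^2$ if $\dot h=0$ and $\dot M=0$. In either case it has a positive lower bound independent of $x$. So (3.4) forces $\xi_n\to0$ when all $\xi_n$ are multiples of $\xi$.

Finally, suppose $a_n=a$ for all $n$. We have $V(a)\ne0$ and $|\dot z|\le|\dot V|+c\gamma(|\dot h|+|\dot M|)$. Hence (3.3) yields $c_a>0$ such that $G''(x)[\xi,\xi]\ge c_a|\xi|^2$ for all $\xi$ and all $x$ near $a$. Since $|\xi_n|\le4$, this applies in (3.4) on a fixed interval of small $t$, and again $\xi_n\to0$. □

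For the rest of this section, $X$ carries such a norm. Define
$$\Phi(a):=\big(a,\ \gamma\,a\otimes a,\ \gamma^2q(a,a)\big),\qquad a\in H .$$
The polynomial $f$ was chosen to recover the third component of a chord of $\Phi$ from its first two, once the first is normalized.

**Lemma 3.2.** *If $|a|,|b|\le1$, then $\|\Phi(a)-\Phi(b)\|^2\le|a-b|^2+|K(a-b)|^2$.*

**Proof.** Assume $a\ne b$ and denote the right side by $s^2$, with $s>0$. Put $h:=(a-b)/s$, $\mu:=(a+b)/2$ and $\sigma:=|Kh|^2=1-|h|^2$. Then $x:=(\Phi(a)-\Phi(b))/s=(h,M,z)$, where
$$M=\gamma(h\otimes\mu+\mu\otimes h),\qquad z=2\gamma^2q(h,\mu).$$
In particular $x\in\mathcal B$, $|M|\le2\gamma$ and $\psi(|M|^2)=0$. From
$$Mh=\gamma\big(\langle\mu,h\rangle h+|h|^2\mu\big),\qquad\langle Mh,h\rangle=2\gamma|h|^2\langle\mu,h\rangle$$
we get
$$z-\gamma f(h,M)=2\gamma^2\sigma\big(q(h,\mu)-\langle\mu,h\rangle q(h,h)\big).$$
Also $|KMK|\le2\gamma\sqrt\sigma$. Therefore
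$$|V(x)|^2\le\gamma^2\sigma+4\gamma^4\sigma+16\gamma^4\sigma^2\le21\gamma^2\sigma,$$
and $G(x)\le1-\sigma+42\gamma^2\sigma\le1$. That is, $\|x\|\le1$. □

Next comes the Hilbert space orbit. The idea of turning slowly from each basis vector to the next goes back to [10,13]. We need a version with arbitrary parameters and with a margin of contraction in every coordinate.

Let $k_j:=2^j-2$, and call $\{k:k_j<k\le k_{j+1}\}$ the $j$th block ($j\ge1$). For $k$ in this block put $\theta_k:=\pi2^{-j-1}$, $\phi_k:=(k-k_j)\theta_k\in(0,\pi/2]$ and
$$u_k:=\cos\phi_k\,e_j+\sin\phi_k\,e_{j+1},\qquad\tau_k:=-\sin\phi_k\,e_j+\cos\phi_k\,e_{j+1}.$$
With $u_0:=e_1$, we have
$$u_{k-1}=\cos\theta_k\,u_k-\sin\theta_k\,\tau_k. \tag{3.5}$$
Since $\sum\theta_k^2<\infty$, the product $\Pi:=\prod\cos\theta_k$ is positive.

**Lemma 3.3.** *Assume* (P). *There are $S:H\to H$ with $S0=0$, numbers $\eta_j>0$ and $\lambda\in(0,1]$, and integers $n_k>kn_{k-1}$ (with $n_0=0$) such that*
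$$\sum_j(1+\eta_j)\big((Sa-Sb)(j)\big)^2\le|a-b|^2,\qquad a,b\in H, \tag{3.6}$$
*and the orbit $(h_n)$ of* (3.1) *for $I-S$, with $h_0=e_1$, satisfies*
$$\max_{n_k\le n\le n_{k+1}}|h_n-\lambda u_k|\to0\qquad(k\to\infty). \tag{3.7}$$

**Proof.** For $k$ in the $j$th block, let $P_k$ be the projection onto the closed convex cone
$$\Omega_k:=\{h:\ h(i)=0\text{ for }i<j,\ \ \langle h,\tau_k\rangle\ge0\}.$$
Thus $P_k$ erases the first $j-1$ coordinates and, if $\langle h,\tau_k\rangle<0$, adds $|\langle h,\tau_k\rangle|\tau_k$. In the latter case the component of $h$ in $\operatorname{span}\{e_j,e_{j+1}\}$ becomes $\langle h,u_k\rangle u_k$. Note that $u_l\in\Omega_k$ for $l\ge k$. With weights $c_l\in(0,2^{-l}]$ to be chosen, set
$$S_0:=I,\qquad S_k:=I-\sum_{l=1}^kc_l(I-P_l).$$
By a $k$-orbit we mean an orbit of (3.1) for $I-S_k$, started at any time.

*Step 1. For $k\ge1$, a $k$-orbit that starts in a finite-dimensional, closed, convex, $S_k$-invariant set stays there and converges to a point of $\Omega_k$.*

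It stays there by Remark 2.1. The operator $N:=I-S_k$ is 1-Lipschitz, and
$$\langle Ny,y\rangle=\sum_{l\le k}c_l|y-P_ly|^2\ge|Ny|^2 .$$
Let $(a_n)$ be the orbit and $y_n:=J^N_{r_n}a_n$. Then $|Na_n|\le(1+r_n)|Ny_n|$ and $|a_n|^2\ge|y_n|^2+r_n(2+r_n)|Ny_n|^2$. Consequently
$$|a_{n+1}|^2\le|a_n|^2-\beta_n|Na_n|^2 .$$
By (P), a subsequence converges to a zero $p$ of $N$. Since $|a_n-p|$ is nonincreasing, $a_n\to p$. Finally, $\langle Np,p\rangle=0$ gives $p\in\Omega_k$.

*Step 2. The $k$-orbit $(h^k_n)$ with $h_0^k=e_1$ converges to $\lambda_ku_k$ for some $\lambda_k\in[0,1]$.*

This is clear for $k=0$, with $\lambda_0=1$. For $k$ in the $j$th block, consider
$$\Lambda_k:=\{h:\ h(i)\ge0\text{ for all }i,\ \ h(i)=0\text{ for }i>j+1,\ \ \langle h,\tau_k\rangle\le0\}.$$
Let $h\in\Lambda_k$ and $l\le k$. Clearly $P_lh$ satisfies the first two conditions. If $l$ is in the $j$th block, the component of $h$ in $\operatorname{span}\{e_j,e_{j+1}\}$ is unchanged or becomes a nonnegative multiple of $u_l$, and $\langle u_l,\tau_k\rangle\le0$. If $l$ is in an earlier block, $h(j+1)$ is unchanged and $h(j)$ does not decrease. In both cases $P_lh\in\Lambda_k$.

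So $\Lambda_k$ is $S_k$-invariant. It contains $e_1$, and $\Lambda_k\cap\Omega_k=[0,\infty)u_k$. Step 1 gives the claim.

*Step 3. Choice of the weights.*

Let $\varepsilon_k:=2^{-k-2}\Pi$. Given $c_1,\dots,c_{k-1}$, choose $n_k>kn_{k-1}$ such that
$$|h^{k-1}_{n_k}-\lambda_{k-1}u_{k-1}|\le\varepsilon_k .$$
Then choose $c_k$ with $c_k\sum_{n<n_k}r_n\le\varepsilon_k$. Since $|S_k-S_{k-1}|\le c_k$ on the unit ball, Remark 2.1 gives
$$|h^k_n-h^{k-1}_n|\le\varepsilon_k\qquad(n\le n_k). \tag{3.8}$$

Consider the segment $L_k:=[\lambda_{k-1}u_{k-1},\ \lambda_{k-1}\cos\theta_k\,u_k]$. Its points are fixed by $P_l$ for $l<k$. By (3.5), $P_k$ sends all of them to the second endpoint. By Step 1, the $k$-orbit started from $\lambda_{k-1}u_{k-1}$ at time $n_k$ stays in $L_k$ and converges to that endpoint. By nonexpansiveness, $h_n^k$ is within $2\varepsilon_k$ of this orbit for $n\ge n_k$. Hence
$$|\lambda_k-\lambda_{k-1}\cos\theta_k|\le2\varepsilon_k ,$$
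and $\lambda_k$ converges to some $\lambda\ge\Pi-2\sum\varepsilon_k=\Pi/2$.

Let $S:=\lim S_k$. The limit is uniform on the unit ball, so $h_n=\lim_kh_n^k$. For $n_k\le n\le n_{k+1}$, (3.8) gives $|h_n-h^k_n|\le\sum_{l>k}\varepsilon_l=\varepsilon_k$. Thus $\operatorname{dist}(h_n,L_k)\le3\varepsilon_k$, and (3.7) follows.

*Step 4. Proof of* (3.6).

Write $S=\sum_{k\ge0}c_kP_k$, with $P_0:=I$ and $c_0:=1-\sum_{k\ge1}c_k$. Put $\eta_j:=\sum_{k>k_{j+1}}c_k\in(0,1)$. The projections with $k>k_{j+1}$ erase the $j$th coordinate, so the Cauchy–Schwarz inequality gives
$$\big((Sa-Sb)(j)\big)^2\le(1-\eta_j)\sum_kc_k\big((P_ka-P_kb)(j)\big)^2 .$$
Multiplying by $1+\eta_j$ and summing over $j$ yields (3.6). □

We can now prove the main result.

**Theorem 3.4.** *Let $X$ be the space of Lemma 3.1. Let $(\alpha_n)\subset[0,1)$ and $(r_n)\subset(0,\infty)$ satisfy* (P), *and let $W\subset Z$ be nonempty, weakly compact and weakly connected. Then there are a nonexpansive mapping $T:X\to X$ and a point $x_0$ such that:*

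(a) *$A:=I-T$ is $m$-accretive and $A^{-1}(0)=\{0\}$;*

(b) *the set of weak cluster points of the sequence* (3.1) *is exactly $W$;*

(c) *the same is true of its Cesàro means.*

**Proof.** Replacing $T$ and $x_0$ by $sT(\cdot/s)$ and $sx_0$ multiplies the orbit by $s>0$. So we may assume that $W=\{0\}\times\{0\}\times W_0$ with $W_0$ in the unit ball of $H$, and it suffices to obtain a positive multiple of $W$.

In the metric $\sum2^{-i}|w(i)-w'(i)|$, which induces the weak topology on the ball, $W_0$ is compact and connected. For each $l$ it therefore contains a finite $1/l$-dense chain with steps at most $1/l$, beginning and ending at a given base point. Concatenating these chains gives a sequence $(w_j)$ with weak cluster set $W_0$ and $w_{j+1}-w_j\rightharpoonup0$.

Take $S$, $\eta_j$, $\lambda$, $n_k$ and $h_n$ from Lemma 3.3. Choose $i_1<i_2<\cdots$ such that
$$4^{-i_j}\le\eta_j,\qquad|v_{i_j}-w_j|\le1/j .$$
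Let $\iota:H\to H$ be the linear isometry with $\iota e_j=e_{i_j}$, and let $P$ be the projection onto the unit ball of $H$. Define
$$\Psi:=\Phi\circ\iota,\qquad Q(h,M,z):=\iota^*h,\qquad T:=\Psi\circ S\circ P\circ Q .$$
By Lemma 3.2, (3.6) and Lemma 3.1(a),
$$\|Tx-Ty\|\le|PQx-PQy|\le\|x-y\|.$$
Note that $Q\Psi=I$. If $Tx=x$, then $Qx=SPQx$ lies in the unit ball and is fixed by $S$. So $Qx=0$ by (3.6), and $x=\Psi(0)=0$. Since $T0=0$, (a) is proved.

Let $x_0:=\Psi(e_1)$ and $y_n:=J^A_{r_n}x_n$. By Remark 2.1,
$$y_n=\frac{x_n+r_nTy_n}{1+r_n},\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nTy_n. \tag{3.9}$$
If $Qx_n=h_n$, the first relation gives $|Qy_n|\le1$, and then $Qy_n=J^{I-S}_{r_n}h_n$. By induction, $Qx_n=h_n$ for all $n$. With $g_n:=SQy_n$ we thus have
$$Ty_n=\Psi(g_n),\qquad|g_n|\le|h_n|,\qquad h_{n+1}=(1-\beta_n)h_n+\beta_ng_n .$$
The quadratic part of $\Psi$ has Hilbert norm at most $|a|^2$ at $a$. Therefore
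$$\big|(1-\beta_n)\Psi(h_n)+\beta_n\Psi(g_n)-\Psi(h_{n+1})\big|\le\beta_n(1-\beta_n)|h_n-g_n|^2\le|h_n|^2-|h_{n+1}|^2 .$$
Hence $d_n:=|x_n-\Psi(h_n)|$ satisfies
$$d_{n+1}\le(1-\beta_n)d_n+|h_n|^2-|h_{n+1}|^2 .$$
By (P), $\limsup d_n\le|h_m|^2-\lim|h_n|^2$ for every $m$, so $d_n\to0$. Putting $p_k:=\Psi(\lambda u_k)$, we deduce from (3.7) that
$$\max_{n_k\le n\le n_{k+1}}|x_n-p_k|\to0. \tag{3.10}$$

The first two components of $p_k$ tend weakly to zero. For $k$ in the $j$th block, the third is
$$\gamma^2\lambda^2\big(\cos^2\phi_k\,v_{i_j}+\sin^2\phi_k\,v_{i_{j+1}}\big),$$
which differs from $\gamma^2\lambda^2w_j$ by a weakly null sequence. So the weak cluster set of $(x_n)$ is $\gamma^2\lambda^2W$, which proves (b).

Finally, let $n_k\le n\le n_{k+1}$. At most a fraction $1/k$ of the indices $0,\dots,n$ lie below $n_{k-1}$. Since $|p_k-p_{k-1}|\to0$, (3.10) shows that $\frac1{n+1}\sum_{i\le n}x_i-x_n\to0$. This proves (c). □

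**Corollary 3.5.** *In the space of Lemma 3.1, each of* (W1)–(W3) *fails for every choice of $(\alpha_n)$ and $(r_n)$ that it allows. For any parameters satisfying* (P), *scheme* (3.1) *can fail to converge weakly, and it can converge weakly to a point that is not a zero.*

**Proof.** The parameters in (W1)–(W3) satisfy (P). The choice $E=X$, $T_n=I$ satisfies (C2) and (C3), and $I=J^B_{r_n}$ for $B=0$. Apply Theorem 3.4 with $W$ a nondegenerate segment avoiding $0$, and with $W$ a nonzero singleton. □

**Remark 3.1.** For $r_n=1$, (3.1) is Mann's iteration for the firmly nonexpansive mapping $J_1^A$, and for $\alpha_n=0$ it is the sequence of its iterates. So the conclusions of Reich's theorem on Mann's iteration [17] and of the nonlinear mean ergodic theorem [5,17] also fail in $X$.

Condition (P) cannot be weakened. If $\sum\beta_n<\infty$, then (3.9) shows that (3.1) converges strongly whenever $A=I-T$ with $T$ nonexpansive and $\operatorname{Fix}(T)\ne\emptyset$.

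## 4. Weak convergence results

The proofs of (W2) and (W3) in [15] use uniform convexity for three purposes: to compare $T_nx_n$ with $J^A_{r_n}x_n$, to obtain demiclosedness, and to apply Reich's uniqueness lemma [17]. We show that in a uniformly smooth space weak uniform convexity serves all three. The main point is demiclosedness. We begin with a weak analogue of Bruck's approximate affinity of nonexpansive mappings [5].

**Lemma 4.1.** *Let $X$ be weakly uniformly convex, $E\subset X$ convex and $U_n:E\to X$ nonexpansive. Let $(a_n),(b_n)\subset E$ be bounded, with $\|a_n-b_n\|-\|U_na_n-U_nb_n\|\to0$. Then, for $t\in(0,1)$,*
$$U_n(ta_n+(1-t)b_n)-tU_na_n-(1-t)U_nb_n\rightharpoonup0 .$$

**Proof.** Arguing by subsequences, we may assume $\|a_n-b_n\|\to d$. Set
$$w_n:=U_n(ta_n+(1-t)b_n),\qquad a'_n:=\frac{U_na_n-w_n}{1-t},\qquad b'_n:=\frac{w_n-U_nb_n}t .$$
Both $a_n'$ and $b'_n$ have norm at most $\|a_n-b_n\|$, and $\|(1-t)a'_n+tb'_n\|\to d$. By Remark 2.2, $t(1-t)(b'_n-a'_n)\rightharpoonup0$, which is the claim. □

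**Theorem 4.2.** *Let $X$ be uniformly smooth and weakly uniformly convex, and let $T$ be a nonexpansive self-mapping of a closed convex set $E$. If $(y_n)\subset E$, $y_n\rightharpoonup x$ and $\|y_n-Ty_n\|\to0$, then $Tx=x$.*

**Proof.** Fix $x$, call any sequence with these properties admissible, and put
$$D(y):=\lim_{N\to\infty}\ \sup_{n,m\ge N}\|y_n-y_m\| .$$
For admissible $y$, weak lower semicontinuity of the norm gives
$$\|x-Tx\|\le2\limsup\|y_n-x\|\le2D(y).$$
It is therefore enough to show that the infimum of $D$ over admissible sequences is zero. Choose $t\in(0,1)$ with $\kappa:=1-t/2+\rho(t)<1$. Given an admissible $y$ and $\eta>0$, we shall find an admissible $y'$ with
$$D(y')\le\kappa D(y)+2\eta, \tag{4.1}$$
and this will finish the proof.

If a subsequence of $y$ converges strongly, take it for $y'$. Otherwise, pass to a subsequence such that $(y_n-x)$ is as in Lemma 2.2. Let $a:=(1,0,-1,0)$ and $b:=(0,1,0,-1)$. Then $\nu(a)=\nu(b)=:d\le D(y)$ and $\nu(a-tb)\ge d$. The definition of $\rho$ gives
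$$\nu(a+tb)+\nu(a-tb)\le2d(1+\rho(t)).$$
Hence $\nu(a+b)\le\nu(a+tb)+(1-t)d\le2\kappa d$. For the midpoints $m_n:=(y_{2n}+y_{2n+1})/2$ this means
$$D(m)=\tfrac12\nu(a+b)\le\kappa D(y). \tag{4.2}$$

The midpoints need not be approximate fixed points, so we correct them by the resolvents $R_s$ of Remark 2.1. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. In the uniformly smooth ultrapower $X_{\mathcal U}$, the mapping induced by $T$ on the closed convex set $E_{\mathcal U}$ is nonexpansive and fixes $[y_n]$. Its resolvent at $[m_n]$ is $[R_sm_n]$. By Lemma 2.1, there is $s_0>0$ such that
$$\lim_{\mathcal U}\|R_sm_n-R_{s_0}m_n\|<\eta\qquad(s\ge s_0).$$
Put $s_l:=s_0+l$. We can choose $n_1<n_2<\cdots$ with
$$\|R_{s_l}m_{n_l}-R_{s_0}m_{n_l}\|<\eta,\qquad s_l\|y_i-Ty_i\|\le1/l\quad(i=2n_l,\ 2n_l+1).$$

Let $y'_l:=R_{s_l}m_{n_l}$. As $R_{s_0}$ is nonexpansive, (4.2) gives (4.1). By (2.1), $R_{s_l}$ moves $y_{2n_l}$ and $y_{2n_l+1}$ by at most $1/l$. Lemma 4.1 then yields $y'_l-m_{n_l}\rightharpoonup0$, so $y'_l\rightharpoonup x$. Finally, $y'_l-Ty'_l=(m_{n_l}-y'_l)/s_l\to0$. Thus $y'$ is admissible. □

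The next lemma adapts the argument of Reich [17].

**Lemma 4.3.** *Let $X$ be as in Theorem 4.2, and let $U_n:X\to X$ be nonexpansive with common fixed points $p$ and $q$. If $\sum\|x_{n+1}-U_nx_n\|<\infty$, then $\langle x_n,J(p-q)\rangle$ converges.*

**Proof.** Assume $p\ne q$ and put $j:=J(p-q)/\|p-q\|$. The sequence $\|x_n-p\|$ converges, being nonincreasing up to summable errors. Choose $n_l<m_l$, tending to infinity, along which $\langle x_n,j\rangle$ tends to its lower and upper limits respectively. The mappings $W_l:=U_{m_l-1}\circ\cdots\circ U_{n_l}$ fix $p$ and $q$, and $\|W_lx_{n_l}-x_{m_l}\|\to0$. For $t\in(0,1)$, Lemma 4.1 gives
$$W_l\big(p+t(x_{n_l}-p)\big)-p-t(x_{m_l}-p)\rightharpoonup0 .$$
Consequently, as $l\to\infty$,
$$\begin{aligned}\|p-q\|+t\langle x_{m_l}-p,j\rangle&\le\|p-q+t(x_{n_l}-p)\|+o(1)\\&\le\|p-q\|+t\langle x_{n_l}-p,j\rangle+t\omega(t)+o(1).\end{aligned}$$
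Here $\omega$ is independent of $l$ and $\omega(t)\to0$ as $t\to0$, by Fréchet differentiability. The upper and lower limits thus differ by at most $\omega(t)$ for every $t$, so they coincide. □

**Theorem 4.4.** *Statements* (W1), (W2) *and* (W3) *hold in every uniformly smooth, weakly uniformly convex Banach space.*

**Proof.** Put $z_n:=J^A_{r_n}x_n$. We first show that in each case $(x_n)$ and $(z_n)$ are bounded and
$$x_{n+1}-z_n=\alpha_n(T_nx_n-z_n)\rightharpoonup0. \tag{4.3}$$

In (W1), take $p\in A^{-1}(0)$. Either of (C2) and (C3) gives $c:=\sup_n\|T_np-p\|<\infty$, and $\|x_{n+1}-p\|\le\|x_n-p\|+c\alpha_n$. So $(x_n)$, $(z_n)$ and $(T_nx_n)$ are bounded, and $\sum\|x_{n+1}-z_n\|<\infty$.

In (W2), whose hypotheses also hold in (W3), take $p\in F\cap A^{-1}(0)$. Then $\|x_n-p\|$ is nonincreasing, and Remark 2.2 applied to $T_nx_n-p$ and $z_n-p$ gives (4.3).

Since $(x_n-z_n)/r_n\in Az_n$ and $r_n\to\infty$,
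$$\|z_n-J_1^Az_n\|\le\|x_n-z_n\|/r_n\to0 .$$
By (4.3) and Theorem 4.2, every weak cluster point of $(x_n)$ lies in $\operatorname{Fix}(J^A_1)=A^{-1}(0)$. This proves (W2). In (W3), the cluster points also lie in $B^{-1}(0)$, by symmetry.

Now take $U_n:=J^A_{r_n}$ in (W1), and $U_n:=\alpha_nJ^B_{r_n}+(1-\alpha_n)J^A_{r_n}$ in (W3). Any two weak cluster points $p,q$ are fixed by all $U_n$, so Lemma 4.3 gives $\|p-q\|^2=\langle p-q,J(p-q)\rangle=0$. As $X$ is reflexive, $(x_n)$ converges weakly. □

**Remark 4.1.** Theorem 4.4 covers spaces outside the classical hypotheses. On the space of Lemma 3.1, consider the norm $(\|x\|^2+|Lx|^2)^{1/2}$, with $L$ compact and injective. It is uniformly smooth. It is weakly uniformly convex, because unit vectors whose sums have norm tending to 2 satisfy $L(a_n-b_n)\to0$. It is not uniformly convex, since the weakly null vectors $(e_n,\pm\gamma\,e_{n+1}\otimes e_{n+1},0)$ and their midpoints all have norms tending to 1.

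The $\ell^2$-sum of this space with $L^4[0,1]$ keeps these three properties. It also fails Opial's condition [16], and so has no weakly continuous duality map [11]. Since $L$ may be arbitrarily small, we see as well that the norm of Section 3 is a limit of norms for which (W1)–(W3) hold.

**Remark 4.2.** The conclusion of (W2) cannot be strengthened to weak convergence, even in the Euclidean plane $\mathbb C$. Take $A=0$, $\alpha_n=\frac12$, $x_0=1$ and $T_nx:=e^{2it_n}x$ with $t_n:=1/(n+1)$. Then (C3) holds with $F=\{0\}$, and $x_{n+1}=\cos t_n\,e^{it_n}x_n$. Since $\sum t_n=\infty$ and $\sum t_n^2<\infty$, the cluster points fill a circle of positive radius. In particular, the last assertion of [15, Theorem 4.4] needs a further hypothesis on $(T_n)$.
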